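\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{A Short Convergence Proof for\\ Guided Variational Image Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guided variational decomposition separates cartoon from texture by solving a sequence of quadratic problems whose weights are predicted from the previous solution. Lanza, Morigi, Wen, and Yang proved that this iteration has a fixed point and converges linearly under an explicit condition. We derive their theorem from one application of the Cauchy--Schwarz inequality and Brouwer's theorem. The inequality is the classical energy estimate for a perturbed elliptic problem, written in a norm in which the coercivity constant equals one. The shorter argument also gives a smaller invariant ball and a smaller contraction factor.
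\end{abstract}

\section{Introduction}
Many images consist of nearly uniform regions overlaid with fine oscillations. Cartoon--texture decomposition tries to recover these two layers. Given an image $f\in\R^n$, one looks for
\[
f\approx c+t,
\]
with a piecewise smooth cartoon $c$ and an oscillating texture $t$. In the classical models, $c$ has small total variation \cite{ROF} and $t$ is the divergence of a small vector field $\xi$ \cite{Meyer}.

The Guided Variational Decomposition (GVD) model of Lanza, Morigi, Wen, and Yang \cite{LMWY} makes both penalties quadratic. It sets $t=-\nabla^\top\xi$ and minimizes
\begin{equation}\label{eq:model}
\J(c,\xi)=\frac12\|c-\nabla^\top\xi-f\|^2
+\frac{\lambda_1}{2}\langle W_1\nabla c,\nabla c\rangle
+\frac{\lambda_2}{2}\langle W_2\xi,\xi\rangle ,
\end{equation}
where $\lambda_1,\lambda_2>0$ and $W_1,W_2$ are positive diagonal matrices. A network computes new weights from the minimizer, and the step is repeated. The main theorem of that paper \cite[Theorem~6.4]{LMWY} says that the resulting map preserves an explicit ball and has a fixed point there, and that it is a contraction when an explicit number $\Q$ is less than one.

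The proof in \cite{LMWY} works with the matrix of the normal equations. It shows that this matrix is definite by a Schur complement and the Woodbury identity, bounds its inverse, and bounds its variation with the weights. These bounds are combined into a Lipschitz estimate, to which the theorems of Brouwer and Banach are applied.

Here we measure the unknown in the energy norm that belongs to the smallest admissible weights. All the operators of the model are then absorbed into one subspace $V$, and each step amounts to finding
\[
p\in V\quad\text{such that}\quad Dp-g\perp V,
\]
where the diagonal matrix $D\succeq I$ holds the weights and $g$ holds the image. Two such solutions satisfy
\[
\|p-p'\|\le\|g-g'\|+\|D-D'\|\,\|p'\| ,
\]
by a computation of one line. The case $g'=0$ gives the invariant ball, the case $g'=g$ gives the Lipschitz estimate, and the case $D'=D$ gives stability.

This paper contributes the following.
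\begin{itemize}
\item We prove the whole of \cite[Theorem~6.4]{LMWY} from this inequality. Neither the normal matrix nor its inverse has to be estimated, and Brouwer's theorem is the only result used beyond elementary linear algebra.
\item The same lines give a smaller radius and a smaller contraction factor. They also contain the Lipschitz and stability bounds of \cite[Theorem~6.3 and Proposition~6.5]{LMWY}.
\item Separately from the proof, we show that the existence statement for general Lipschitz weight maps implies Brouwer's theorem. In that generality no proof can avoid a topological ingredient of this strength.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} rewrites the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} concludes. The proof of the main theorem consists of Proposition~\ref{prop:orth} and Appendices~\ref{app:lemma} and~\ref{app:main}.

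\section{Related Work}\label{sec:related}
Regularizers that adapt to the unknown solution were studied for total variation by Lenzen, Lellmann, Becker, and Schn\"orr \cite{LLBS} and by Lenzen and Berger \cite{LB}. Pourya, Neumayer, and Unser \cite{PNU} proved the existence of fixed points for $\ell_1$ penalties with learned weights. These papers supply the fixed-point viewpoint, but their inner problems are not quadratic.

The closest predecessor of \cite{LMWY} is the deep attentive least squares method of Pourya, Kobler, Unser, and Neumayer \cite{DEAL}. Their argument \cite[Theorem~4.3 and Appendix~B.3]{DEAL} is the shortest we know for a theorem of this kind, and \cite{LMWY} follows it. They obtain definiteness from a condition on kernels, as we do in Proposition~\ref{prop:orth}. They then bound the update through the inverse of the normal matrix, subtract two normal equations, and apply Brouwer's theorem. Dependence on the data is a separate lemma. Since the estimates are Euclidean, the inverse is bounded twice, and the Lipschitz constant has the square of the least eigenvalue in its denominator.

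For elliptic equations, freezing a solution-dependent coefficient is known as the Ka\v{c}anov iteration; see, for example, \cite{HW}. In that field it is standard to compare two solutions in the energy norm by testing both equations with their difference. Bonito, DeVore, and Nochetto record the resulting estimate as a known one in \cite[(1.11)]{BDN} and extend it in \cite[Theorem~2.1]{BDN}.

Our Lemma~\ref{lem:energy} is a finite-dimensional form of that estimate, with the standard proof, and we claim no novelty for it. The matrix $\M$ below already appears in \cite{LMWY}, where it serves to bound an eigenvalue. Our observation is that, once $\|\M x\|$ is used as the norm, the separate estimates of \cite{LMWY,DEAL} are replaced by cases of a single one. The least eigenvalue is needed only afterwards, to express the result in the Euclidean norm.

\section{Least-squares form of the GVD model}\label{sec:model}
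In this section we fix the notation and write the optimality condition of \eqref{eq:model} as an orthogonality relation. Vectors carry the Euclidean norm and matrices the spectral norm.

Let $\nabla\in\R^{2n\times n}$ be the discrete gradient of \cite{LMWY}. We use only that each of its rows takes the difference of two distinct pixels. For $x=(c,\xi)\in\R^n\times\R^{2n}$, put
\[
Sx=c-\nabla^\top\xi,\qquad Gx=\nabla c,\qquad Rx=\xi .
\]
Fix $\lambda_1,\lambda_2>0$ and $0<\omega_{\min}\le\omega_{\max}$, and abbreviate $\omega=\omega_{\min}$. A pair $W=(W_1,W_2)$ of diagonal $2n\times2n$ matrices is \emph{admissible} if all its diagonal entries lie in $[\omega_{\min},\omega_{\max}]$. We write $\|W-W'\|$ for the largest absolute difference between corresponding entries. Define
\[
\M=\begin{bmatrix}S\\ \sqrt{\lambda_1\omega}\,G\\ \sqrt{\lambda_2\omega}\,R\end{bmatrix},
\qquad
D=\begin{bmatrix}I_n&&\\&W_1/\omega&\\&&W_2/\omega\end{bmatrix}\succeq I,
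\qquad
g=\begin{bmatrix}f\\0\\0\end{bmatrix}.
\]
Then $Dg=g$, and \eqref{eq:model} reads $\J(x)=\frac12\langle D(\M x-g),\M x-g\rangle$.

\begin{proposition}\label{prop:orth}
The matrix $\M$ is injective. For admissible $W$ and any $f$, the function $\J$ has exactly one minimizer $z=z(W,f)$, characterized by
\begin{equation}\label{eq:orth}
D\M z-g\perp\ran\M .
\end{equation}
\end{proposition}
\begin{proof}
If $\M x=0$, the last block gives $\xi=0$, and then the first gives $c=0$. So $\J$ is a quadratic function with positive definite quadratic part. Its gradient is $\M^\top(D\M x-g)$.
\end{proof}

As in \cite{LMWY}, let $\alpha=\sigma_{\min}^2(\M)>0$, so that
\begin{equation}\label{eq:alpha}
\sqrt\alpha\,\|x\|\le\|\M x\|\qquad\text{for all }x\in\R^{3n}.
\end{equation}

\section{Convergence Analysis}\label{sec:theory}
We now let the weights depend on the current iterate. We first recall the setting and the constants of \cite[Section~6]{LMWY}, and then state the results.

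\subsection{Fixed-Point Map and Constants}
Let $\W$ assign an admissible pair to each $x\in\R^{3n}$. The guided iteration is
\[
x_k=\T(x_{k-1}),\qquad \T(x)=z(\W(x),f).
\]
Let $r=\|S\|\,\|f\|/\alpha$ and $\B=\{x:\|x\|\le r\}$. We assume that
\begin{equation}\label{eq:lip}
\|\W(x)-\W(y)\|\le\kappa\|x-y\|\qquad\text{for all }x,y\in\B .
\end{equation}
The contraction factor of \cite{LMWY} is
\[
\Q=\frac{(\lambda_1\|G\|^2+\lambda_2\|R\|^2)\,\kappa\,\|S\|\,\|f\|}{\alpha^2}.
\]
In place of $r$ and $\Q$, our proof produces
\[
\rho=\frac{\|f\|}{\sqrt\alpha},\qquad q=\frac{\kappa\,\|f\|}{\omega\sqrt\alpha}.
\]

\subsection{The Lipschitz Constant of the Network}
In \cite{LMWY}, the network $\W$ is treated as a composition of $1$-Lipschitz maps and $N$ layers whose Lipschitz constants are at most $c_1,\dots,c_N$, as arranged by spectral normalization \cite{Miyato,Ryu}. Applying these bounds in turn, and then $\|\cdot\|_\infty\le\|\cdot\|_2$, gives \eqref{eq:lip} on all of $\R^{3n}$ with $\kappa=\prod_i c_i$. No other factor of $\Q$ depends on the $c_i$. Hence $\Q<1$ whenever their product is small enough.

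For a concrete U-Net, skip connections and upsampling must be accounted for in $\kappa$: the map $x\mapsto(x,x)$ has norm $\sqrt2$, and doubling both sides of a constant image doubles its norm. The proof in \cite{LMWY} and ours both use the network only through admissibility and \eqref{eq:lip}.

\subsection{Theoretical Results}
Everything rests on the following estimate. Proofs not given here are in Appendix~\ref{app:proofs}.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $W,W'$ be admissible, and let $z=z(W,f)$ and $z'=z(W',f')$. Then
\begin{equation}\label{eq:energy}
\|\M(z-z')\|\le\|f-f'\|+\frac{\|W-W'\|}{\omega}\,\|\M z'\| .
\end{equation}
\end{lemma}

\begin{theorem}[Fixed points and linear convergence]\label{thm:main}
Assume \eqref{eq:lip}. Then $\|\T(x)\|\le\rho$ for all $x$, the map $\T$ is $q$-Lipschitz on $\B$, and
\[
\rho\le r,\qquad q\le\Q .
\]
In particular $\T(\B)\subset\B$. Furthermore:
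\begin{itemize}
\item[(a)] $\T$ has a fixed point $x_\star\in\B$, whatever the value of $\kappa$.
\item[(b)] If $q<1$, and in particular if $\Q<1$, then $\T$ is a contraction on $\B$, the fixed point is unique, and for every $x_0\in\B$ and $k\ge1$,
\[
\|x_k-x_\star\|\le q^k\|x_0-x_\star\|\le\Q^k\|x_0-x_\star\| .
\]
\end{itemize}
If \eqref{eq:lip} holds on all of $\R^{3n}$, then (b) holds for every $x_0\in\R^{3n}$.
\end{theorem}

The assertions involving $r$ and $\Q$ are \cite[Theorem~6.4]{LMWY}. The gain in the constants can be large. The values reported in \cite{LMWY} are $\omega=0.01$, $\|S\|\approx2.99$, and $\sqrt\alpha\approx0.045$. With the initial parameters $(\lambda_1,\lambda_2)=(1,0.2)$ of that paper and the identity $\|G\|^2=\|S\|^2-1$, they give $r/\rho\approx66$ and $\Q/q\approx2.7\times10^3$.

The lemma also controls perturbations of the image. The first bound below contains \cite[Proposition~6.5]{LMWY}. The second lets the weights respond to the perturbation and is the counterpart of \cite[Theorem~4.4]{DEAL}. In both, $\lambda_1$ and $\lambda_2$ are held fixed.

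\begin{proposition}[Stability]\label{prop:stab}
For admissible $W$,
\[
\|z(W,\tilde f)-z(W,f)\|\le\frac{\|\tilde f-f\|}{\sqrt\alpha}\le\frac{\|S\|}{\alpha}\|\tilde f-f\| .
\]
If \eqref{eq:lip} holds on $\R^{3n}$ and $q<1$, then every fixed point $\tilde x$ for the image $\tilde f$ satisfies
\[
\|\tilde x-x_\star\|\le\frac{\|\tilde f-f\|}{(1-q)\sqrt\alpha}.
\]
\end{proposition}
\begin{proof}
For the first claim, take $W'=W$ in \eqref{eq:energy} and use \eqref{eq:alpha} and \eqref{eq:tests}. For the second, \eqref{eq:energy} and \eqref{eq:ball} give $\sqrt\alpha\,\|\tilde x-x_\star\|\le\|\tilde f-f\|+q\sqrt\alpha\,\|\tilde x-x_\star\|$.
\end{proof}

The last result is not used above. It explains why Brouwer's theorem remains in the proof.

\begin{proposition}[Realization of self-maps]\label{prop:real}
Let $\omega_{\min}<\omega_{\max}$. There are an image $f$ and a closed ball $K$ of positive radius, in an affine subspace of $\R^{3n}$ of dimension at least $n$, with the following property. For every Lipschitz map $F\colon K\to K$, some admissible Lipschitz weight map gives $\T=F\circ P$, where $P$ is the nearest-point projection onto $K$.
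\end{proposition}

The fixed points of $F\circ P$ are those of $F$. Thus Theorem~\ref{thm:main}(a) gives a fixed point for every Lipschitz self-map of a ball, in arbitrarily large dimensions. Brouwer's theorem follows by uniform approximation and compactness, with projection covering the lower dimensions. This concerns the class of all Lipschitz weight maps, and not any one architecture.

\section{Conclusion}\label{sec:con}
In the energy norm of the smallest admissible weights, the invariance, Lipschitz, and stability estimates for guided variational decomposition are three cases of one inequality. With Brouwer's theorem, it proves the theorem of \cite{LMWY} under the same hypotheses and with better constants.

The condition $q<1$ is still only sufficient. We do not claim that it holds for the trained network of \cite{LMWY}, which was not spectrally normalized. Explaining the convergence observed for that network would require further information on its weight map.

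\appendix
\section{Proofs}\label{app:proofs}
We use Brouwer's theorem \cite{Brouwer} in the following form: a continuous map from a closed ball of a finite-dimensional Euclidean space into itself has a fixed point.

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:lemma}
\begin{proof}
Let $D',g'$ correspond to $W',f'$, and put $d=\M(z-z')$. By \eqref{eq:orth}, both $D\M z-g$ and $D'\M z'-g'$ are orthogonal to $d$. Since $D\succeq I$,
\[
\|d\|^2\le\langle Dd,d\rangle=\langle g-g'+(D'-D)\M z',\,d\rangle .
\]
Apply the Cauchy--Schwarz inequality, with $\|g-g'\|=\|f-f'\|$ and $\|D'-D\|=\|W-W'\|/\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Estimates.} Taking $f'=0$, and hence $z'=0$, in \eqref{eq:energy} gives
\begin{equation}\label{eq:ball}
\|\M\T(x)\|\le\|f\| .
\end{equation}
Taking $f'=f$ then gives, for all $x,y$ for which the inequality in \eqref{eq:lip} holds,
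\[
\|\M(\T(x)-\T(y))\|\le\frac{\kappa\|x-y\|}{\omega}\,\|f\| .
\]
By \eqref{eq:alpha}, $\|\T(x)\|\le\rho$ and $\|\T(x)-\T(y)\|\le q\|x-y\|$.

\textbf{Comparison of constants.} Since $\nabla^\top$ is an $n\times2n$ matrix, there is $\eta\ne0$ with $\nabla^\top\eta=0$. Let $\mathbf 1$ be the constant image. Inserting $(\mathbf 1,0)$ and $(0,\eta)$ into \eqref{eq:alpha} gives
\begin{equation}\label{eq:tests}
\sqrt\alpha\le\|S\|,\qquad \alpha\le\lambda_2\omega .
\end{equation}
Hence $\rho\le r$ and, as $\|R\|=1$, also $q=\kappa\rho/\omega\le\lambda_2\kappa r/\alpha\le\Q$.

\textbf{Fixed point and convergence.} The map $\T$ sends $\B$ continuously into itself, so Brouwer's theorem gives (a). The Lipschitz estimate with $y=x_\star$ reads
\[
\|\T(x)-x_\star\|\le q\|x-x_\star\| .
\]
Iterating it gives the rate in (b). Every fixed point lies in $\B$, so for $q<1$ the same inequality forces it to equal $x_\star$.
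\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}
\begin{proof}
With the residual $e=f-c+\nabla^\top\xi$, condition \eqref{eq:orth} for $z=(c,\xi)$ becomes
\begin{equation}\label{eq:system}
\lambda_1\nabla^\top W_1\nabla c=e,\qquad \lambda_2W_2\xi=-\nabla e .
\end{equation}
No row of $\nabla\nabla^\top\nabla$ vanishes. Indeed, if $a^\top$ is a row of $\nabla$, then $a^\top\nabla^\top\nabla a=\|\nabla a\|^2\ge\|a\|^4>0$. Finitely many hyperplanes do not cover $\R^n$, so there is $\bar c$ such that $\nabla\nabla^\top\nabla\bar c$ has no zero entry. Fix $\bar\omega\in(\omega_{\min},\omega_{\max})$ and put
\[
\bar e=\lambda_1\bar\omega\,\nabla^\top\nabla\bar c,\qquad
\bar\xi=-\frac{\nabla\bar e}{\lambda_2\bar\omega},\qquad
f=\bar e+\bar c-\nabla^\top\bar\xi .
\]
All entries of $\bar\xi$ are nonzero. Define
\[
K=\{(\bar c,\bar\xi+\eta):\nabla^\top\eta=0,\ \|\eta\|\le\varepsilon\},\qquad
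\Phi(\bar c,\xi)=\bigl(\bar\omega I,\ \bar\omega\diag(\bar\xi_j/\xi_j)\bigr).
\]
The ball $K$ has dimension $\dim\ker\nabla^\top\ge n$. For small $\varepsilon>0$, the map $\Phi$ is Lipschitz on $K$ and its values are admissible.

Each $y=(\bar c,\xi)\in K$ has residual $\bar e$, and the weights $\Phi(y)$ satisfy $W_2\xi=\bar\omega\bar\xi$. So \eqref{eq:system} holds, that is, $z(\Phi(y),f)=y$. The weight map $\W=\Phi\circ F\circ P$ is therefore admissible and Lipschitz, and it gives $\T=F\circ P$.
\end{proof}

\end{document}
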